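\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm]{geometry}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Power of a Second Channel in\\ Strategic Contention Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a \textit{contention game} each of $n$ anonymous, selfish players holds one
packet and minimizes the expected time until she transmits it alone on one of $k$
channels. The known efficient equilibria of this game deter aggressive players
with exponentially long or infinite delays. We show that whether this is necessary
depends on the number of channels. The \textit{threat} of a protocol is the largest
expected remaining latency, under optimal play, that a player can face while all
the others follow the protocol.

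For one channel with ternary ($0/1/2^+$) feedback, we prove that every anonymous
Nash equilibrium with expected latency $C$ and threat $W$ satisfies
$\log C\cdot\log\log W=\Omega(\log^2 n)$. Hence the threat is never polynomial,
and polynomial expected latency needs threat $\exp(n^{\Omega(1)})$. Linear expected
latency on one channel needs such a threat also when the players learn only
acknowledgements, or only the number of pending players. In contrast, for every
fixed $k\ge2$, with ternary feedback on each channel, we prove that there is an
exact anonymous equilibrium with expected latency $O(n)$, finishing time $O(n)$
with high probability, and polynomial threat.

\keywords{Contention resolution, Multiple channels, Ternary feedback, Sybil attack,
Game theory}
\end{abstract}

\section{Introduction and Motivation}

A selfish user of a multiple-access channel is tempted to transmit in every slot.
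Fiat, Mansour and Nadav \cite{FMN07} showed that anonymous users of a single
channel can nevertheless be served in linear time, with high probability, in
equilibrium. Their protocol blocks the channel for an exponentially long period if
a deadline is missed, and fear of this period makes the users hold back.

Christodoulou, Melissourgos and Spirakis \cite{CMS18} studied the same game on
$k\ge2$ channels. Blocking is harder there, since identical users may all pick the
same channel and leave another one free. Their efficient equilibria have infinite
expected latency. They asked whether efficiency and finite expected latency can be
combined. They also conjectured a paradox: deadline protocols achieve this
combination on one channel, but not on several.

They further point out that, for a real user, an exponentially long wait is no
better than an infinite one. This remark applies to the punishments as much as to
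the latency, and it suggests a different comparison between one channel and
several. \textit{How long must the delays be with which an equilibrium threatens
its users?} By this measure the advantage lies with several channels. One channel
cannot combine polynomial expected latency with punishments shorter than
$\exp(n^{\Omega(1)})$. Two channels can combine linear expected latency with
polynomial punishments.

\subsection{Our results}

Write $C(f)$ for the expected latency of a protocol $f$. Its \textit{threat} $W(f)$
is the largest optimal expected remaining latency that a player can face while
everybody else follows $f$. Throughout, $n$ is known, all packets are present at
the start, and the players have neither IDs nor shared randomness.

Section \ref{sec:one} treats a single channel. Under ternary ($0/1/2^+$) feedback,
every anonymous equilibrium satisfies
\[
\log C(f)\cdot\log\log W(f)=\Omega(\log^2 n)
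\]
(Theorem \ref{thm:one}). So $W(f)\ge n^{\Omega(\log n/\log\log n)}$ always, and
$W(f)\ge\exp(n^{\Omega(1)})$ whenever $C(f)$ is polynomial. For the two weaker
feedback classes of \cite{CMS18} we obtain the latter bound whenever
$C(f)\le n^{1.1}$. The protocol may use private histories in any way. In the proof,
one player simulates many extra users and leaves the game before the system can
notice that it is overcrowded.

Section \ref{sec:many} treats any fixed number $k\ge2$ of channels, with ternary
feedback on each. There is an exact anonymous equilibrium with $C(f)=O(n)$ and
$W(f)=n^{O(1)}$, in which all players finish in time $O(n)$ with high probability
(Theorem \ref{thm:many}). Its punishments are credible. The second channel is used
to expose a player who acts as two users, since she cannot be on two channels at
once.

Theorem \ref{thm:many} answers the question of \cite{CMS18} positively for fixed
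$k$ and this feedback. The ``ternary'' protocols of \cite{CMS18} see only the number
of pending players. Our construction also needs to tell an idle channel from a
collision, so it does not cover their weaker variant. It is an existence result:
the probabilities come from a fixed point, and the constants are large.

\subsection{Related work}

The game with $0/1/2^+$ feedback is due to \cite{FMN07}. Its history-independent
equilibrium has expected latency $e^{\Theta(\sqrt n)}$ on one channel
\cite{FMN07} and on two \cite{CMS18}. Efficient acknowledgement-based equilibria
with infinite expected latency appear in \cite{CGNRS16,CMS18}, and a three-player
protocol that deters persistent transmission appears in \cite{CGNRS17}. Approximate
equilibria under transmission costs are given in \cite{CLP14}. The negative
results of \cite{FMN07,CGNRS16,CMS18} concern particular classes of protocols:
history-independent, age-based, backoff, or with a blocking step.

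Posing as many users is known as a Sybil attack \cite{D02}. Detecting it through
simultaneous transmissions on different channels is the \textit{radio resource
testing} of Newsome et al.\ \cite{NSSP04}, developed further in \cite{GZ13,GNZ14}
against malicious devices. Our audits adapt that idea to rational players who
cannot send messages. The use of private histories to improve on public strategies
is familiar from repeated games \cite{KO06}, and blocking as a punishment comes
from \cite{FMN07}. We block only after the feedback has shown that enough players
are available for every channel. This is why the impossibility of a blocking step
\cite[Theorem 7]{CMS18} does not apply.

\section{The Model and Definitions}

\paragraph{Game structure.} There are $n$ players, $k$ channels and slots
$t=1,2,\dots$. In each slot every \textit{pending} player stays silent or transmits
on one channel. A player who is alone on her channel \textit{succeeds} and leaves.
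The slot $T_i$ in which player $i$ succeeds is her \textit{latency}, and
$\max_iT_i$ is the \textit{finishing time}.

\paragraph{Feedback.} The \textit{outcome} of a channel in a slot is $0$, $1$ or
$2^+$, according to the number of transmitters. Under \textit{ternary feedback} all
pending players learn the outcome of every channel. Under \textit{count feedback}
they learn only the number of pending players. Under \textit{acknowledgement-based
feedback} a player learns only whether she has succeeded.

\paragraph{Transmission protocols.} The \textit{personal history} of a player
consists of her actions and her feedback so far. A \textit{protocol} maps personal
histories to distributions over actions. It is \textit{anonymous} if all players
use it, with independent coins. We then write $C(f)=\E[T_i]$.

\paragraph{Equilibria.} An anonymous protocol $f$ is an \textit{equilibrium} if no
player can lower her expected latency by using another protocol. Our lower bound
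assumes nothing more. An equilibrium is \textit{credible} if following it is
optimal after every personal history, including those of probability zero. Here
beliefs follow Bayes' rule, and an outcome of probability zero is attributed to
deviations by other players in that slot only.

\paragraph{Threat.} A personal history $h$ of a pending player is
\textit{reachable} if it has positive probability when she uses some protocol and
the others use $f$. Let $F^f(h)$ be the infimum, over her continuations, of the
expected number of further slots until she succeeds, given $h$. The \textit{threat}
of $f$ is
\[
W(f)=\sup\{F^f(h): h\text{ reachable}\}.
\]
For an equilibrium, the empty history gives $W(f)\ge C(f)$.

\section{Threats in a Single Channel}\label{sec:one}

Let $k=1$, and let $f$ be an anonymous equilibrium in any of the three feedback
classes, with $C=C(f)$ and $W=W(f)<\infty$. At most one player succeeds per slot, so
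$W\ge C\ge n/2$. Put
\[
H=\lceil W^5\rceil,\qquad \Lambda=\lceil10\ln H\rceil .
\]
In Lemmata \ref{lem:basic}--\ref{lem:step} we assume that $n$ is large and that
$\Lambda\le n^{1/1000}$.

\subsection{Runs with copies}

Represent the coins of a player by one uniform \textit{seed} in $[0,1]$. Her
personal history is determined by her seed and the past outcomes. So there is a
measurable set $S_t\subseteq[0,1]$, determined by the first $t-1$ outcomes, such
that a pending player transmits in slot $t$ exactly when her seed lies in $S_t$.
Where $f$ is undefined, a seed stays silent. This rule can be run with any number
of participants.

A slot $t$ with outcome $0$ or $1$ \textit{clears} $S_t$. Let $U_t$ be the set of
seeds not cleared in the first $t$ slots, and let $c_t=n(1-|U_t|)$, where $|\cdot|$
is Lebesgue measure. Let $\tau(x)$ be the first $t\ge0$ with $c_t\ge x$ or $t=H$.
Fix
\[
n^{1/4}\le r\le n^{1/2},\qquad 0\le r_0\le r/\Lambda^2,\qquad
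\sigma=\tau(r_0),\qquad\tau=\tau(r).
\]

In a \textit{run with $b$ copies} the $n$ players take part from the start, and
there are $b$ further independent seeds $y_1,\dots,y_b$. Those that lie in
$U_\sigma$ \textit{enter} as pending participants after slot $\sigma$, and the rest
are discarded. We write $\Pr_b$ and $\E_b$ for this run. The case $b=0$ is
equilibrium play.

A participant is \textit{critical by $t$} if in some slot up to $t$ she transmitted
together with at most one other participant. In particular, every successful
participant is critical. Let $K_t$ be the number of players, not counting copies,
who are critical by $t$.

\begin{lemma}\label{lem:basic}
(a) Adding a player or a copy with a seed in $U_t$ does not change the first $t$
outcomes, and she is not critical by $t$.\\
(b) If a player is not critical by $t$, then her seed is in $U_t$, and deleting her
does not change the first $t$ outcomes.\\
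(c) Suppose that player $i$ is not critical by $\sigma$ and that copy $y$ enters.
Exchanging their seeds preserves these two properties and all outcomes, and
exchanges their roles after slot $\sigma$.
\end{lemma}

\begin{proof}
In (a) and (b) the participant transmits, up to slot $t$, only when at least two
others do. For (c), delete $i$ by (b) and add a player with seed $y$ by (a). The
first $\sigma$ outcomes do not change. Since the old seed of $i$ is in $U_\sigma$,
neither does the multiset of pending seeds after the copies enter.
\end{proof}

The next lemma says that the number of critical players follows the cleared
measure closely, whatever the protocol does.

\begin{lemma}\label{lem:conc}
For every $b$, the following hold together with $\Pr_b$-probability at least
$1-H^{-8}$.\\
(a) $c_t-c_{t-1}\le8\Lambda$ for all $1\le t\le H$.\\
(b) $|K_t-c_t|\le r^{0.7}$ for all $t\le\tau$.\\
(c) If $c_\tau\ge r$, then at least $r/(10\Lambda)$ participants succeed by $\tau$.\\
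In particular $c_\tau\le2r$ and $K_\tau\le3r$ on this event.
\end{lemma}

\begin{proof}
Fix the seeds of the copies, and replace the $n$ players by a Poisson process of
intensity $n$ on $[0,1]$. Let $\varepsilon=r^{-1/3}$ and
$q=\lceil8\Lambda/\varepsilon\rceil$. Split the process into $q$ independent
\textit{blocks} of intensity $n/q$.

\textit{Large sets are crowded.} Fix a block, a slot $t\le H$, and a value $h$ of
the first $t-1$ outcomes for which $D=S_t\cap U_{t-1}$ has measure more than
$8\Lambda/n$. The expected number of players in $D$ from the other blocks is some
$\nu\ge4\Lambda$. Let $\pi_j$ be the probability that $h$ occurs and that there are
exactly $j$ such players. Adding a player in $D$ preserves $h$, so the Mecke formula
\cite[Theorem 4.1]{LP17} gives $(j+1)\pi_{j+1}\ge\nu\pi_j$. Hence
\[
\pi_0+\pi_1\le\Big(e^{-\nu}+\frac{\nu}{e^\nu-1}\Big)\sum_j\pi_j
\le e^{-\Lambda}\Pr(h).
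\]
Players with seeds in $U_{t-1}$ are pending. So, except with probability
$qHe^{-\Lambda}$, for every block and every $t\le H$,
\begin{equation}\label{eq:crowd}
|S_t\cap U_{t-1}|>8\Lambda/n\ \Longrightarrow\
\text{two players outside the block transmit in slot }t.
\end{equation}
This implies (a).

\textit{Exploring a block.} Fix a block and condition on all other seeds. The
members of the block start \textit{hidden}. Let $v_t$ be the number of transmitters
in slot $t$ who are not hidden. If $v_t\ge2$, the outcome is known. Otherwise call
$t$ a \textit{query}, and reveal the hidden members in $S_t$. Given the past, their
number is Poisson with mean $x_t$, where $x_t$ is $n/q$ times the measure of the
part of $S_t$ that was not queried before. Every slot that clears is a query, so
\eqref{eq:crowd} gives $x_t\le\varepsilon$.

Up to slot $t$, let $e_t$ be the sum of these means, $\rho_t$ the number of revealed
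members, and $\rho'_t$ the number of queries that reveal exactly one member. The
processes
\[
\exp\big(\varepsilon\rho_t-(e^\varepsilon-1)e_t\big)\quad\text{and}\quad
\exp\Big(-\varepsilon\rho'_t+(1-e^{-\varepsilon})
\sum_{\text{queries }u\le t}x_ue^{-x_u}\Big)
\]
are supermartingales. Each of them ever exceeds $e^\Lambda$ with probability at most
$e^{-\Lambda}$. If neither does and \eqref{eq:crowd} holds, then
\begin{equation}\label{eq:mart}
\rho_t\le(1+\varepsilon)e_t+\Lambda/\varepsilon,\qquad
\rho'_t\ge(1-2\varepsilon)e_t-\Lambda/\varepsilon\qquad(t\le H).
\end{equation}
With one more exceptional event of probability $e^{-\Lambda}$, the second
inequality also holds when both $\rho'_t$ and $e_t$ are restricted to queries with
$v_u=0$.

A query that reveals nobody clears its set. Hence
$c_t/q\le e_t\le c_t/q+\varepsilon\rho_t$. Every critical member has been revealed,
and a member revealed alone is critical. So the number of critical members lies
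between $\rho'_t$ and $\rho_t$. By \eqref{eq:mart} it differs from $c_t/q$ by at
most $3\varepsilon c_t/q+2\Lambda/\varepsilon$. Summing over the blocks gives, for
$t\le\tau$,
\[
|K_t-c_t|\le6\varepsilon r+2q\Lambda/\varepsilon=O(\Lambda^2r^{2/3})\le r^{0.7}.
\]

For (c), let $c^0$ be the part of $c_\tau$ contributed by slots with outcome $0$. A
seed first cleared in such a slot was first queried either in that slot, where
$v_u=0$, or in a query that revealed somebody. So the means of the queries with
$v_u=0$ sum to at least $c^0/q-\varepsilon\rho_\tau$. If such a query reveals exactly
one member, she succeeds. Summing over the blocks, the number $N$ of successes by
$\tau$ is at least $c^0-r^{0.7}$. Also $c_\tau-c^0\le8\Lambda N$ by (a). Thus
$c_\tau\le(8\Lambda+1)N+r^{0.7}$, which gives (c).

The total failure probability is at most $q(H+3)e^{-\Lambda}$. Conditioning on
having exactly $n$ players multiplies it by at most $3\sqrt n$, and the result is
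below $H^{-8}$.
\end{proof}

We now add enough copies that one of them almost certainly succeeds by $\tau$, and
show that the outcomes barely reveal their presence. Let $g_b$ be the indicator of
the event that $c_\tau\ge r$ and none of $y_1,\dots,y_b$ succeeds by $\tau$.

\begin{lemma}\label{lem:copies}
Let $s=\lceil20\Lambda^2n/r\rceil$.\\
(a) Every function $g$ of the first $\tau$ outcomes with values in $[0,1]$ satisfies
$\E_sg\le(1+r^{-1/4})\E_0g+H^{-7}$.\\
(b) $\E_sg_s\le H^{-7}$.
\end{lemma}

\begin{proof}
We add one copy $y=y_{b+1}$ at a time. Let $D$ be the event that $y$ is critical by
$\tau$, and let $\Delta=(c_\tau-c_\sigma)/n$. Compute $U_\sigma$ and $U_\tau$ in the
run without $y$. If $y\notin U_\sigma\setminus U_\tau$, then $y$ changes nothing up
to $\tau$, and $D$ fails. Otherwise $y$ becomes critical in the first slot that
would have cleared it. So for every bounded function $\phi$ of the first $\tau$
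outcomes and of $y_1,\dots,y_b$,
\begin{equation}\label{eq:add}
\E_{b+1}[\phi;\overline D]=\E_b[\phi\,(1-\Delta)],\qquad
\E_{b+1}[\phi;y\text{ enters},\overline D]=\E_b[\phi\,(1-c_\tau/n)].
\end{equation}

Let $g$ be such a function, with values in $[0,1]$. Exchanging $y$ with the seed of
player $i$ preserves the probability measure. By Lemma \ref{lem:basic}(c), it maps
the event ``$D$ holds and $i$ is not critical by $\tau$'' into the event ``$D$ fails
and $i$ is critical by $\tau$ but not by $\sigma$'', without changing $g$. Summing
over $i$,
\[
\E_{b+1}[g\,(n-K_\tau);D]\le\E_{b+1}[g\,(K_\tau-K_\sigma);\overline D].
\]
By Lemma \ref{lem:conc},
\[
(n-3r)\,\E_{b+1}[g;D]\le\E_{b+1}[g\,(n\Delta+2r^{0.7});\overline D]+2nH^{-8}.
\]
Let $x=3r/(n-3r)$. Then $(1-\Delta)(1+(1+x)\Delta)\le1+x^2/4=1+O(1/n)$. Together
with \eqref{eq:add} this gives
\begin{equation}\label{eq:one}
\E_{b+1}g\le(1+3r^{0.7}/n)\,\E_bg+4H^{-8}.
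\end{equation}
We have $s\le n$ and $sr^{0.7}/n=O(\Lambda^2r^{-0.3})=o(r^{-1/4})$. So (a) follows by
iterating \eqref{eq:one}.

For (b), note that $g_b$ is a function of the first $\tau$ outcomes and of
$y_1,\dots,y_b$. Let $Z$ be the number of players who succeed by $\tau$ and are not
critical by $\sigma$. Exchanging $y$ with one of them makes $y$ succeed. Hence
\[
n\,\E_{b+1}[g_b;y\text{ succeeds by }\tau]\ge
\E_{b+1}[g_bZ;y\text{ enters},\overline D].
\]
Suppose that $g_b=1$, that $D$ fails, and that the event of Lemma \ref{lem:conc}
holds. Then no copy succeeds by $\tau$, so
\[
Z\ge r/(10\Lambda)-(r_0+8\Lambda+r^{0.7})\ge r/(12\Lambda).
\]
By \eqref{eq:add},
$\E_{b+1}[g_b;y\text{ succeeds by }\tau]\ge\frac{r}{13\Lambda n}\E_bg_b-2H^{-8}$.
Subtracting this from \eqref{eq:one} with $g=g_b$, we get
\[
\E_{b+1}g_{b+1}\le\Big(1-\frac r{20\Lambda n}\Big)\E_bg_b+6H^{-8}.
\]
Therefore $\E_sg_s\le e^{-\Lambda}+6nH^{-8}\le H^{-7}$.
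\end{proof}

\subsection{The trade-off between latency and threat}

Let $a(x)=\E_0[(T_1-\tau(x))^+]$ be the part of the expected latency that is spent
after slot $\tau(x)$. Thus $a(x)\le a(0)=C$.

\begin{lemma}\label{lem:step}
We have $a(r)\ge n/4$. If the feedback is ternary, or if $r_0=0$, then
$a(r_0)\ge r^{1/4}a(r)/5$.
\end{lemma}

\begin{proof}
On the event of Lemma \ref{lem:conc}, at least $n-3r$ players are pending after slot
$\tau$. Their remaining latencies sum to at least $(n-3r)^2/2$. The first claim
follows by symmetry.

Let player 1, Alice, deviate as follows. She follows $f$ up to slot $\sigma$. If she
is still pending, she draws $s$ seeds and keeps those in $U_\sigma$. Under either
hypothesis she knows $\sigma$ and $U_\sigma$. Up to slot $H$ she transmits whenever
her own seed or a kept seed lies in $S_t$. If she is pending after slot $H$, she
switches to a continuation with expected duration at most $2W$.

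While Alice is pending, the outcomes up to slot $H$ are those of the run with $s$
copies. Indeed, if one of her seeds transmits, then either some other player
transmits and both outcomes are $2^+$, or Alice succeeds. In particular, she
succeeds no later than any copy that succeeds by $\tau$. Recall that $c_\tau<r$
implies $\tau=H$. As the deviation is not profitable,
\[
a(r_0)\le\E_s[\tau-\sigma]+(H+2W)\,\E_sg_s+2W\,{\Pr}_s(c_\tau<r).
\]
In equilibrium play, if $c_\tau<r$ and the event of Lemma \ref{lem:conc} holds, then
some player is pending after slot $H$. By Markov's inequality,
$\Pr_0(c_\tau<r)\le nC/H+H^{-8}=O(W^{-3})$. Let $\delta=\E_0[\tau-\sigma]$. Applying
Lemma \ref{lem:copies} to the three terms above gives
\[
a(r_0)\le(1+r^{-1/4})\,\delta+o(1).
\]

On the other hand, in equilibrium play all players are equally likely to have
succeeded by $\tau$, given the outcomes. Except with probability $H^{-8}$, at most
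$3r$ of them have. So
\[
a(r_0)\ge a(r)+\E_0[\tau-\sigma;T_1>\tau]\ge a(r)+(1-3r/n)\,\delta-o(1).
\]
Hence $\delta\le2a(r_0)$ and
$a(r)\le(r^{-1/4}+3r/n)\delta+o(1)\le4r^{-1/4}a(r_0)+1$. Since $a(r)\ge n/4$, the
second claim follows.
\end{proof}

\begin{theorem}\label{thm:one}
There is a constant $\theta>0$ such that, for all large $n$, every anonymous
equilibrium $f$ for $n$ players and one channel satisfies the following.\\
(a) Under ternary feedback, $\ln C(f)\cdot\ln\ln W(f)\ge\theta\ln^2n$.\\
(b) Under ternary, count or acknowledgement-based feedback, if $C(f)\le n^{1.1}$
then $W(f)\ge\exp(n^\theta)$.
\end{theorem}

\begin{proof}
If $W=\infty$ or $\Lambda>n^{1/1000}$, both statements hold, because $C\ge n/2$ and
$\Lambda=O(\ln W)$. So we may use the lemmata.

For (a), let $x_j=n^{1/4}\Lambda^{2j}$ and
$J=\lfloor\ln n/(8\ln\Lambda)\rfloor\ge125$, so that $x_J\le n^{1/2}$. Apply Lemma
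\ref{lem:step} with $(r_0,r)=(x_{j-1},x_j)$ for $j=1,\dots,J$. This gives
$C\ge a(x_0)\ge(n^{1/16}/5)^J$, and $\ln\Lambda=O(\ln\ln W)$.

For (b), apply Lemma \ref{lem:step} with $r_0=0$ and $r=n^{1/2}$. This gives
$C\ge n^{9/8}/20>n^{1.1}$, contrary to the hypothesis.
\end{proof}

Since $W(f)\ge C(f)$, part (a) has the following consequence.

\begin{corollary}
On one channel with ternary feedback, every anonymous equilibrium has threat
$n^{\Omega(\log n/\log\log n)}$. For large $n$, if its expected latency is at most
$n^d$, then its threat is at least $\exp(n^{\theta/d})$.
\end{corollary}

\section{Equilibria with Polynomial Threat in Multiple Channels}\label{sec:many}

Now fix $k\ge2$ and assume ternary feedback. We divide time into frames, and allow
each player one attempt per frame. Audits deter a second attempt. The transmission
probabilities make a player indifferent about when to use her attempt.

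We choose constants $\lambda$, $\alpha'$ and $m_0$ in this order, each large in terms
of $k$ and the earlier ones. We also put
\[
\eta=e^{-\lambda/3},\qquad\gamma=12e^{2\lambda},\qquad\alpha=1/(8k\gamma).
\]
In this section $O(\cdot)$ hides a dependence on $k$ only, whereas $O_*(\cdot)$ may
also depend on $\lambda$ and $\alpha'$.

\subsection{Few pending players}

When fewer than $m_0$ players are pending, we use a history-independent equilibrium
as in \cite{FMN07,CMS18}. The next lemma fixes the choice of $m_0$.

\begin{lemma}\label{lem:base}
There is a credible equilibrium whose rule depends only on the number $m$ of pending
players and whose expected remaining latencies $F_m$ are finite. For infinitely many
$m_0$, the number $F^*=\max_{m<m_0}F_m$ satisfies $F_m\ge F^*/2$ for
$m_0-k\le m<m_0$.
\end{lemma}

\begin{proof}
Set $F_1=1$. For $m\ge2$, let every player use each channel with probability
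$q\in(0,1/k]$ until somebody succeeds, and continue inductively. The expected
latency is finite, since $k\ge2$, and it is continuous in $q$. It tends to infinity
as $q\to0$, so for small $q$ transmitting is strictly better than waiting. Hence
either some $q$ makes the players indifferent, or transmitting is better at
$q=1/k$. Choose such a $q$. No one-slot deviation is profitable and the values are
finite, so no deviation is profitable.

At most $k$ players succeed per slot, so $F_m\ge m/(2k)$. Thus $F_{m_0-1}=F^*$ for
infinitely many $m_0$. Let $m_0\to\infty$ along these values. It suffices to show,
for $m=m_0-i$ with $i$ fixed, that $F_m=(1-o(1))F^*$ implies $F_{m-1}=(1-o(1))F^*$.

Let $P_j$ be the probability that exactly $j$ of the other $m-1$ players use a given
channel. Transmitting is optimal, so $F_m\le1+(1-P_0)F^*$ and $P_0\to0$. Therefore
\[
\nu:=P_1/P_0=(m-1)q/(1-q)\ge\ln(1/P_0)\to\infty.
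\]
Given one other player on this channel, the probability $\rho$ of a success on
another channel is at most $k\nu e^{-\nu/2}=o(1)$. Comparing transmitting with
waiting gives
\[
P_0F^*\ge P_1\big((1-\rho)(F_m-F_{m-1})-\rho F^*\big).
\]
Hence $F_m-F_{m-1}\le o(F^*)$.
\end{proof}

\subsection{The frame}

Let $B(m)=\gamma m+F^*$. A vector $V=(V(m))_{1\le m\le n}$ is \textit{admissible} if
$V(m)=F_m$ for $m<m_0$, and
\[
\max\{m/(2k),\,F^*/2\}\le V(m)\le B(m)\qquad\text{for }m\ge m_0.
\]
Fix an admissible $V$, and a frame that starts with $m\ge m_0$ players. The
\textit{cost} of a player is the number of slots she spends in the frame, plus
$V(m')$ if she is among $m'$ players who are pending at its end. Put
\[
G=k+2,\qquad M=\lfloor m/(k\lambda)\rfloor,\qquad
\ell=\lceil\log_2(G+M)\rceil,\qquad A=B(m)+m.
\]
For each $m'\le m$ choose an integer $D(m')$ with $A\le D(m')+V(m')\le A+1$. Then
$D(m')\ge m$.

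A frame has up to $G+M$ \textit{data slots}: $G$ \textit{opening} slots, followed by
$M$ \textit{main} slots. The players who transmit on channel $a$ in the $t$-th data
slot form the \textit{cell} $(t,a)$. A cell is \textit{full} if its outcome was $2^+$.
A data slot is \textit{marked} unless all its cells are full. The \textit{record} $h$
lists, for each past data slot, the multiset of its $k$ outcomes. The probabilities
$p(h)$ and the length $L$ below are chosen later.

\begin{tcolorbox}[breakable]
\textbf{\underline{One frame}}

\textbf{Data.} Every player starts as a \textit{holder}. In a data slot with record
$h$, each holder \textit{joins} with probability $p(h)$: she transmits on a uniformly
random channel and ceases to be a holder. Everybody else is silent. If an opening
slot is marked, the frame \textit{aborts} at once. If $u\le(1-\eta)M$ and more than
$\eta(M+u)$ of the first $u$ main slots are marked, the data slots \textit{stop
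early}.

\textbf{Audits.} The \textit{code} of data slot $t$ is the binary string of marks of
the $\ell$ data slots that follow data slot $\max\{t,G\}$. It is cut short if the
data slots end. As soon as this code is known, take every $i<t$ whose $\ell$-digit
binary expansion begins with it. Insert one \textit{audit slot} for each pair of a
full cell of slot $i$ and a full cell of slot $t$. In it, these two cells and $k-2$
other opening cells, chosen by a fixed rule, transmit on $k$ different channels. Any
outcome other than $2^+$ is an \textit{alarm}.

\textbf{Jamming.} In a \textit{jam slot}, every player whose first cell is an opening
cell $(t,a)$ transmits on channel $a$. An alarm is followed immediately by $L$ jam
slots, which end the frame. Without an alarm or an abort, jam slots follow the data
and audit slots until the frame has length $D(m')$. If a jam slot has an outcome
other than $2^+$, the frame ends.
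\end{tcolorbox}

If all players obey, there is no alarm. A frame without an alarm or an abort has at
least $\eta M>\ell$ main slots, of which at most $4\eta M$ are marked. Between two
data slots there are at most $Gk^2$ audit slots. A code of length $d$ selects at most
$2^{\ell-d}$ indices $i$, and each length $d<\ell$ occurs once. So there are at most
$6k^2(G+M)\le m$ data and audit slots in total. In such a frame, a player who
succeeds has cost at most $m\le A/2$, and every other player has cost in $[A,A+1]$.
In an aborted frame all costs are at most $G+B(m)\le A$.

Call a record \textit{live} if another data slot follows it. If this is an opening
slot, we require $\alpha/m\le p(h)\le\alpha'/m$. If it is a main slot, let $R=R(h)$ be
the number of main slots left, including this one. We set $p(h)=1$ for $R=1$. For
$R\ge2$ we require
\begin{equation}\label{eq:box}
p(h)=\frac{1+\xi}{R},\qquad|\xi|\le\varepsilon_R:=\lambda^{-2}(R/M)^{1/5}.
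\end{equation}

Let $Q(h)$ be the product of $1-p(h')$ over the proper prefixes $h'$ of $h$. Each
cell of the next slot has \textit{mass} $w(h)=Q(h)p(h)/k$ and \textit{load} $mw(h)$.
One main slot multiplies $Q/R$ by $1-\xi/(R-1)$, and
$\sum_{j=2}^R\varepsilon_j/(j-1)=O(\varepsilon_R)$. So for a main record $h$ and every
live extension $h'$ of it,
\begin{equation}\label{eq:mass}
w(h')=\frac{Q(h)}{kR}\big(1+O(\varepsilon_R)\big),\qquad R=R(h).
\end{equation}
Thus main loads are $\lambda+O(1/\lambda)$. Opening loads lie in
$[\alpha/(2k),\alpha'/k]$.

\subsection{The beliefs of a player}

The two lemmata of this subsection hold for every choice of $p$ in the above ranges.
Suppose that all players obey, except possibly one, Alice. The \textit{count} of a
cell is its number of members other than Alice. The next lemma also holds with no
player singled out, all members being counted.

\begin{lemma}\label{lem:rough}
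Before any alarm, condition on the feedback and on Alice's actions, and possibly on
given counts, each at most $2$, of $O(\log m)$ past cells. Let $x$ be the load of the
cells concerned.\\
(a) A cell of the next data slot has count $0$ with probability at least
$e^{-1.1x}$. It has count at most $1$ with probability at most
$2(1+1.1x)e^{-0.9x}$.\\
(b) Every vector in $\{0,1,2\}^k$ is the vector of counts of the next data slot with
probability at least $\big(\tfrac12\min\{1,0.9x\}^2e^{-1.1x}\big)^k$.\\
(c) A past cell, of which it is known only that its count is positive, has count $1$
with probability at least $e^{-1.1x}$.
\end{lemma}

\begin{proof}
Divide the counted players into classes: the past cells, the cells under
consideration, and the remaining holders. The last class gets the remaining mass.
The conditioning fixes some counts $N_i$, and imposes lower bounds in $\{0,1,2\}$ on
the rest. Subject to these constraints and to their total, the counts have
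probability proportional to $\prod_iw_i^{N_i}/N_i!$, where $w_i$ are the masses.

Remove the classes with fixed counts, and let $j$ be the number of players left. Set
aside the cells under consideration, of which there are at most $k$. Let $Z$ be the
total mass of the other classes. Let $g_i$ be the sum of the above products, for
these classes, over all allowed counts with total $i$. There are $O(\eta M)$ fixed
counts, so $Z=1-O(\eta)$ and $j=m(1-O(\eta))$. The sequence $(g_i)$ is a convolution
of log-concave sequences without internal zeros, so it is log-concave. Hence
$z_i=g_{i-1}/g_i$ is nondecreasing, where we put $z_i=0$ if $g_{i-1}=0$.

The allowed assignments of $i$ labelled players to these classes have total weight
$i!\,g_i$. Those that remain allowed when the last player is deleted have weight
$Z(i-1)!\,g_{i-1}$. In any assignment at most $2k(G+M)$ players cannot be deleted. So
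$(i-2k(G+M))/Z\le z_i\le i/Z$. Therefore
\begin{equation}\label{eq:z}
z_i\le1.1m\quad(i\le j),\qquad z_i\ge0.9m\quad(j-\sqrt m\le i\le j).
\end{equation}
The cells set aside have allowed counts $N_1,N_2,\dots$, with sum $N$, with
probability proportional to
\begin{equation}\label{eq:weights}
z_jz_{j-1}\cdots z_{j-N+1}\prod_iw_i^{N_i}/N_i!\,.
\end{equation}
For one new cell these weights sum to a number between $e^{0.9x}/2$ and $e^{1.1x}$.
For $k$ new cells they sum to at most $e^{1.1kx}$. In (c) they sum to at most
$e^{1.1x}$ times the weight of count $1$. All three claims follow.
\end{proof}

Now let Alice be a holder who stays silent. Let $y(h)$ be the probability that a
given cell of the next slot has count $0$, given the record $h$. Lemma
\ref{lem:rough} has three consequences.

\begin{itemize}
\item[(P1)] An opening slot is unmarked with probability at least a constant
$c_1>0$ that does not depend on $\alpha'$. Use part (a) for large loads and part (b)
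for the others.
\item[(P2)] In a main slot, $e^{-2\lambda}\le y(h)\le1/2$, and the slot is marked
with probability at most $\eta^2$.
\item[(P3)] From a live main record, the probability of an early stop is at most
$\mu_R:=\min\{\eta,R/M\}$.
\end{itemize}
For (P3), an early stop needs $R>\eta M$, and it needs more than $\eta v$ marks in the
next $v$ main slots for some $v$. The marks are dominated by independent coins of
bias $\eta^2$. By the maximal inequality for averages of i.i.d.\ variables, some
initial average of these coins exceeds $\eta$ with probability at most $\eta$.

For exact indifference we need a sharper estimate of $y(h)$.

\begin{lemma}\label{lem:fine}
There are numbers $z(h)=m(1+O(\eta))$, one for each live main record, such that
\[
y(h)=e^{-z(h)w(h)}\big(1+O_*(m^{-1/4})\big).
\]
Moreover, $z(h')=z(h)(1+O(\mu_{R(h)}))$ for every live extension $h'$ of $h$.
\end{lemma}

\begin{proof}
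A Poisson variable with parameter $x$, conditioned to be at least $2$, has mean
$\varphi(x)=x+x^2/(e^x-1-x)$, which is increasing in $x$. Let $j$ be the number of
pending players other than Alice. On $I=[0.9m,1.1m]$ define
\[
\psi_h(z)=zQ(h)+\sum_{\text{full cells }i}\varphi(zw_i)-j.
\]
For main cells we have $0\le\varphi(zw_i)-zw_i\le\eta$ and $\varphi'(zw_i)\ge1/2$. So
$\psi_h'\ge1/3$ on $I$. At the first main record, $\psi_h(z)=z-m+O_*(1)$. An unmarked
main slot changes $\psi_h(z)$ by $O(\eta)$, and a marked one changes it by
$O(\lambda)$. At most $\min\{R,4\eta M\}$ of $R$ slots are marked, so $R$ slots change
it by $O(m\mu_R)$. Hence $\psi_h$ has a unique zero $z(h)$ in $I$, and both estimates
for $z$ hold.

Set aside one cell of the next slot, as in the proof of Lemma \ref{lem:rough}. Take
$j-\sqrt m\le i\le j$ and $\zeta=z_i$, which lies in $I$ by \eqref{eq:z}. Give each of
the other classes an independent Poisson variable, with parameter $\zeta$ times its
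mass, conditioned on its lower bound. Their sum $Y$ has $\Pr(Y=u)$ proportional to
$g_u\zeta^u$. By log-concavity, $i$ is a mode of $Y$.

The variance of $Y$ is $O_*(m)$, so Chebyshev's inequality gives
$1/\Pr(Y=i)=O_*(\sqrt m)$. A second application gives $|\E Y-i|=O_*(m^{3/4})$. But
$\E Y=\psi_h(\zeta)+j-\zeta w(h)$. Hence $\psi_h(\zeta)=O_*(m^{3/4})$, and
$z_i=z(h)+O_*(m^{3/4})$.

Finally, $1/y(h)$ is the sum of the weights \eqref{eq:weights}. The terms with
$N>\sqrt m$ are negligible by \eqref{eq:z}, and the others sum to
$e^{z(h)w(h)}(1+O_*(m^{-1/4}))$.
\end{proof}

\subsection{The equilibrium}

For a live record $h$, let $J(h)$ be the expected cost of a holder who joins now. It
does not depend on the channel she picks. Let $J^*(h)$ be her expected cost if she
waits for data slot $G+M$ and joins there, should it be played. In both cases she
otherwise obeys.

\begin{lemma}\label{lem:indiff}
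For every admissible $V$ there is a choice of $p$ in the given ranges with
$J(h)=J^*(h)$ for all live records. The expected cost $V'(m)$ of an obedient player
then satisfies $\max\{m/(2k),F^*/2\}\le V'(m)\le B(m)$.
\end{lemma}

\begin{proof}
Every live record has positive probability, so $J$ and $J^*$ are continuous in $p$.
Map each $p(h)$ to the point of its range that is closest to $p(h)+J^*(h)-J(h)$, and
take a Brouwer fixed point. There $J(h)<J^*(h)$ is possible only at the upper end of
the range, and $J(h)>J^*(h)$ only at the lower end. We exclude both cases.

\textit{Main records.} We use induction on $R$. For $R=1$, $J=J^*$ by definition. Let
$R\ge2$, and let $h_d$ be the record $d$ data slots after $h$ when Alice stays
silent. Put $y(h_d)=0$ after an early stop, and let
\[
\bar y=\E\Big[\frac1{R-1}\sum_{d=1}^{R-1}y(h_d)\Big].
\]
By the induction hypothesis, joining at $h_d$ has expected cost $J^*(h)$ for each
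$d$. Let $t_h\le A/2$ be the position in the frame of the data slot that follows $h$.
All later data slots occur within $O(R)$ further slots. Averaging over $d$,
\begin{equation}\label{eq:JJ}
A-J(h)=(A-t_h)\,y(h)+O(1),\qquad
A-J^*(h)=(A-t_h)\,\bar y\,\big(1+O(R/A)\big)+O(1).
\end{equation}

Put $x=z(h)Q(h)/(kR)\in[\lambda/2,2\lambda]$, and let $\xi$ be as in \eqref{eq:box}.
Then $z(h)w(h)=x(1+\xi)$. On every path without an early stop, the masses $w(h_d)$
sum to $Q(h)(1-p(h))/k$. So the numbers $z(h)w(h_d)$ have average exactly
$x(1-\xi/(R-1))$. By \eqref{eq:mass}, each of them is within
$O(\lambda\varepsilon_R)$ of this average. When we average $e^{-z(h)w(h_d)}$, the
first-order terms therefore cancel, leaving a relative error
$O(\lambda^2\varepsilon_R^2)$.

By Lemma \ref{lem:fine}, replacing $e^{-z(h)w(h_d)}$ by $y(h_d)$ causes a relative
error $O(\lambda\mu_R)+O_*(m^{-1/4})$. On paths with an early stop each term is
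$O(e^{-x})$, so by (P3) these paths cause a relative error $O(\mu_R)$. By (P2) and
(P3), the additive terms in \eqref{eq:JJ} are relative errors $O_*(1/m)$.

All these errors are $O(\varepsilon_R)$. Indeed,
$\lambda^2\varepsilon_R^2\le\varepsilon_R$,
$\lambda\mu_R\le\lambda\eta^{4/5}(R/M)^{1/5}\le\varepsilon_R$,
$R/A\le\varepsilon_R$, and $m^{-1/4}=o(\varepsilon_1)$. Consequently
\[
\ln\frac{A-J(h)}{A-J^*(h)}=-x\xi\,\frac R{R-1}+O(\varepsilon_R).
\]
Since $x\ge\lambda/2$ is large, $J(h)>J^*(h)$ at $\xi=\varepsilon_R$, and
$J(h)<J^*(h)$ at $\xi=-\varepsilon_R$. So $J(h)=J^*(h)$.

\textit{Opening records.} After an abort we have $m'\ge m-k$. By Lemma
\ref{lem:base} and admissibility, $V(m')\ge\max\{m/(3k),F^*/2\}\ge2\alpha A$. Without
an abort, waiting has expected cost at least $A/2$, by (P2). Hence
\begin{equation}\label{eq:low}
J^*(h)\ge\max\{2\alpha A,\,F^*/2\}.
\end{equation}
If $p(h)=\alpha/m$, a joining player meets somebody with probability at most
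$\alpha/2$. Then $J(h)\le G+\alpha(A+1)/2<J^*(h)$.

Suppose that $p(h)=\alpha'/m$. Let $\pi$ be the probability that the cell Alice would
join has count at most $1$. By Lemma \ref{lem:rough}(a), $\pi$ is as small as we wish
when $\alpha'$ is large. If the count is at least $2$, joining and waiting give the
same outcomes before data slot $G+M$. A waiting player succeeds in that slot with
probability at least $c_2=c_1^G(1-\eta)e^{-2\lambda}$, which does not depend on
$\alpha'$. Therefore
\[
J(h)-J^*(h)\ge c_2A/2-1-\pi(A+1)>0.
\]
So $J(h)=J^*(h)$ here too.

\textit{The value.} By backward induction, every rule for choosing when to join, at
the latest in data slot $G+M$, has expected cost $J^*(h)$ from $h$. In particular
$V'(m)=J^*(\emptyset)$, which is at least $F^*/2$ by \eqref{eq:low}. If $s=m-m'$
players succeed in the frame, the costs of all players sum to at least
\[
\frac{s^2}{2k}+m'\Big(\frac sk+\frac{m'}{2k}\Big)=\frac{m^2}{2k}.
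\]
By symmetry, $V'(m)\ge m/(2k)$. Given no abort, waiting has expected cost at most
$A+1-e^{-2\lambda}A/4\le B(m)-m$. Given an abort, it costs at most $B(m)+G$. By (P1),
$V'(m)\le B(m)+G-c_1^Gm\le B(m)$.
\end{proof}

It remains to deter the other deviations. Here we use the fact that Alice cannot
transmit on two channels at once.

\begin{lemma}\label{lem:deter}
There is a constant $\kappa$ with the following property. Let $p$ be as in Lemma
\ref{lem:indiff}, let $L=\lceil m^\kappa(A+2)\rceil$, and let the other players obey.
Then obeying minimizes Alice's expected cost from every history in which she has
obeyed so far.
\end{lemma}

\begin{proof}
Every full cell has a member other than Alice. Such a member transmits again only in
audit and jam slots, and at most $k$ players leave in the slot of an alarm. So in
every jam slot each channel carries at least $G-k=2$ other players, and Alice's
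action has no effect. Also, Alice cannot succeed in an audit slot, because every
channel carries another player.

Call it a \textit{fault} if Alice fails to transmit on the assigned channel in an
audit of her cell, or if she transmits in a second data slot. Before her first fault,
her actions in audits of other cells have no effect. Staying silent as a holder in
data slot $G+M$ costs at least $A$, which by (P2) is more than joining costs. All
other play without faults has the same expected cost as obeying, by Lemma
\ref{lem:indiff}. This cost is at most $A+1$. So it suffices to show the following:
after her first fault, whatever she does next, with probability at least $m^{-\kappa}$
an alarm is raised while she is pending. Her expected cost is then at least
$m^{-\kappa}L>A+1$.

Suppose that the fault is in an audit. So far Alice knows only that her cell has
positive count. By Lemma \ref{lem:rough}(c) the count is $1$ with at least constant
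probability. In that case the other member succeeds, which is an alarm.

Suppose instead that Alice joined in data slot $i$ and transmits again in data slot
$t>i$. Consider the following event, restricted to the slots that are actually
played.
\begin{itemize}
\item Her cell in slot $i$ has count $1$.
\item Her cell in slot $t$ has count $1$. The other cells of slot $t$, and all cells
of later opening slots, have count $2$.
\item For $d=1,\dots,\ell$, all cells of data slot $\max\{t,G\}+d$ have count $1$ if
the $d$-th binary digit of $i$ is $1$, and count $2$ otherwise.
\end{itemize}
Apply Lemma \ref{lem:rough}(c) once, and then Lemma \ref{lem:rough}(b) at most
$G+\ell+1$ times. The event has probability at least $m^{-\kappa}$ for a constant
$\kappa$, whatever Alice does.

On this event the frame does not abort, and Alice finds no free channel. A slot whose
counts are all $1$ is marked, since she can spoil only one of its $k\ge2$ successes.
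A slot whose counts are all $2$ is unmarked. So the code of $t$ is a prefix of the
expansion of $i$. Unless there is an earlier alarm, her two cells are therefore
audited together. Each has exactly one other member, and she can transmit with only
one of them. The other one succeeds and raises the alarm.
\end{proof}

\begin{theorem}\label{thm:many}
Fix $k\ge2$, and assume ternary feedback on each channel. For every $n\ge2$ there is
a credible, anonymous equilibrium $f$ with $C(f)=O(n)$ and $W(f)\le n^{O(1)}$. Its
finishing time is $O(n)$ with probability tending to $1$ as $n\to\infty$. The
constants depend only on $k$.
\end{theorem}

\begin{proof}
\textit{The protocol.} Applied to every $m\ge m_0$, Lemma \ref{lem:indiff} turns an
admissible vector $V$ into an admissible vector $V'$. Iterating it gives arbitrarily
long chains $V^1,V^2,\dots$ in which the $j$-th frame is built for $V^{j+1}$ and has
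expected cost $V^j$. The vectors and the probabilities lie in compact sets, and the
integers $D(m')$ lie in a finite set. All conditions on them are closed. So a diagonal
subsequence gives an infinite chain.

Let $f$ play these frames in order. Once fewer than $m_0$ players are pending, it uses
the equilibrium of Lemma \ref{lem:base}, and we count each slot as a frame. After a
fault of her own that has not yet led to an alarm, a player minimizes her expected
cost in the current frame against obedient opponents. In jam slots she always follows
the stated rule.

\textit{Equilibrium.} Let the others follow $f$. After frame $j$, consider the time
that Alice has spent so far, plus $V^{j+1}(m')$ if she is among $m'$ pending players.
By Lemma \ref{lem:deter} this is a submartingale for every protocol of hers, and a
martingale if she follows $f$. The vectors $V^j$ are nonnegative and uniformly
bounded. So following $f$ gives expected latency at most $V^1(n)\le B(n)=O(n)$, and
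every protocol with finite expected latency gives at least $V^1(n)$.

The same argument applies from every reachable history. Outcomes of probability zero
can occur only in audit and jam slots, by Lemma \ref{lem:rough}(b). After one in an
audit slot, Alice still believes that every opening cell had another member. So she
believes that her actions in the ensuing jam slots have no effect. After one in a jam
slot a new frame starts, and earlier actions do not matter in a new frame. Hence $f$
is credible.

\textit{Threat.} From any history, the current frame ends within $m+L\le n^{O(1)}$
slots. After that, following $f$ takes at most $B(n)$ further slots in expectation.

\textit{Finishing time.} Apply Lemma \ref{lem:rough} with no player singled out. A
frame avoids an abort with at least constant probability, and an aborted frame lasts
at most $G$ slots. A frame that does not abort lasts $O(m)$ slots. It has at least
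$\eta M$ main slots, each of which has a success with at least constant conditional
probability. So it removes a constant fraction of the players, except with probability
$e^{-\Omega(m)}$. Hence, with high probability, fewer than $n^{1/3}$ players remain
after $O(n)$ slots. Their expected remaining latencies sum to $O(n^{2/3})$, and
Markov's inequality completes the proof.
\end{proof}

\section{Open Problems}

On one channel with ternary feedback, the least possible threat lies between
$n^{\Omega(\log n/\log\log n)}$ and $e^{O(\sqrt n)}$. We do not know whether the
trade-off of Theorem \ref{thm:one}(a) is tight. We also do not know whether it holds
in full under count or acknowledgement-based feedback, where a deviator cannot see
which seeds have been cleared.

For several channels, it is open whether polynomial threats suffice under these two
weaker kinds of feedback, and whether expected latency $O(n/k)$ is possible with
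polynomial threat when $k$ grows with $n$. The strongest form of Theorem
\ref{thm:many} would be an equilibrium with threat $O(n)$, in which no history leaves a
player worse off than at the start by more than a constant factor.

\end{document}
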